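# Quadratic Oracle Calls per Sample: Lower Bounds for Checking and Relaxing Isotropic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding algorithms pay about $n^2$ membership queries per random point. We show that this price is unavoidable for questions about the centroid. Call a convex body $K$ *whitened* if $B(0,1)\subseteq K\subseteq B(0,2\sqrt n)$ and its covariance is within 1% of the identity. Ignoring polylogarithmic factors, we prove three results.

1. Sample lower bounds for a Gaussian mean lift to query lower bounds. For each $b$ of norm at most $\sqrt n/\mathrm{polylog}(n)$, there is a random body that is whitened, with centroid approximately $b$, with probability $0.99$. Any $Q\le\mathrm{poly}(n)$ queries to it can be simulated from $1+Q/n^2$ samples of $N(b,I)$ (Sections 4 and 5).
2. Testing whether the centroid of a whitened body has norm at most $\varepsilon/2$ or at least $\varepsilon$ has query complexity $n^{5/2}/\varepsilon^2$, for $\exp(-n^{1/200})\le\varepsilon\le1$ (Section 6).
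3. Approximating the uncentered second moment within a factor $\alpha\le n/\log^{15}n$ needs $n^3/\alpha$ queries. On whitened bodies this is tight for $4\le\alpha\le\sqrt n$ (Section 6).

The hard bodies are asymmetric. We prove no new bound for the covariance of symmetric bodies.

## Contents

1. Introduction
2. Preliminaries
3. Overview
4. The Gate: Quadratic Cost per Location
5. The Body: A Ball with a Moving Center
6. Checking and Relaxing a Rounding

## 1 Introduction

Isotropic rounding asks for an affine map that gives a convex body $K\subseteq\mathbb R^n$ centroid near zero and covariance near the identity. The algorithm knows an inner and an outer ball for $K$, and otherwise sees $K$ only through a membership oracle. We write $m_K$ for the centroid, $C_K$ for the covariance, and $M_K=C_K+m_Km_K^\top$ for the uncentered second moment.

The manuscript [Cub26] rounds a general body, and estimates $M_K$ to 1%, in $\tilde O(n^{13/4})$ queries. Its authors regard $n^3$ as the limit of their methods, because those methods use $n$ samples at $n^2$ queries each. Liu, Peng, Stepin and Tang [LPST26] then proved that rounding has query complexity $\tilde\Theta(n^3)$.

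One can still hope to save by asking for less. An algorithm might only check a rounding, or accept a coarse second moment. Sampling solves these problems with far fewer than $n$ points, and a method that avoids sampling might do better still. We show that it cannot. The reason is a general reduction, under which $n^2$ membership queries are worth only polylogarithmically many Gaussian samples.

Let $\mathcal K_n$ be the class of whitened bodies, those with
$$B(0,1)\subseteq K\subseteq B(0,2\sqrt n),\qquad 1.01^{-1}I\preceq C_K\preceq1.01I.$$
Throughout, $n$ is sufficiently large. Our main theorem is the reduction.

**Theorem 1.** *Let $\ell$ be an integer with $100\log n\le\ell\le n^{1/100}$. For each $b\in\mathbb R^n$ with $\|b\|\le\sqrt n/\ell^7$ there is a random convex body $K_b$ such that the following hold.*

1. *With probability at least $0.99$, we have $K_b\in\mathcal K_n$ and $\|m_{K_b}-\lambda b\|\le e^{-\ell/3}$. Here $\lambda\in[0.99,1]$ depends only on $n$, $\ell$ and $\|b\|$.*
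2. *Every randomized algorithm making $Q\le e^\ell$ membership queries has a simulator that receives only*
$$k=\lceil\ell^{140}Q/n^2\rceil$$
*independent samples from $N(b,I)$. For every such $b$, the simulator's output is within total variation $0.01$ of the algorithm's output on the random body $K_b$.*

In the applications, query complexity refers to randomized algorithms with success probability $2/3$. The first application is to checking a rounding.

**Theorem 2.** *Let $\exp(-n^{1/200})\le\varepsilon\le1$. For $K\in\mathcal K_n$, distinguishing $\|m_K\|\le\varepsilon/2$ from $\|m_K\|\ge\varepsilon$ has query complexity*
$$\tilde\Theta(n^{5/2}/\varepsilon^2).$$
*The lower bound holds even if the first case is restricted to $\|m_K\|\le(\varepsilon/n)^{10}$.*

So even a rough check of the position returned by [Cub26, Theorem 1] takes $\tilde\Omega(n^{5/2})$ queries. The second application limits what can be gained by weakening the 1% accuracy of that theorem.

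**Theorem 3.** *Let $1\le\alpha\le n/\log^{15}n$. For $K\in\mathcal K_n$, computing $\widehat M$ with $M_K\preceq\widehat M\preceq\alpha M_K$ requires*
$$\tilde\Omega(n^3/\alpha)$$
*queries. For $4\le\alpha\le\sqrt n$, $\tilde O(n^3/\alpha)$ queries suffice on $\mathcal K_n$.*

The same rate applies to a single linear statistic.

**Corollary 1.1.** *Let $\exp(-n^{1/200})\le\varepsilon\le n^{-1/4}$. For $K\in\mathcal K_n$, estimating the first coordinate of $m_K$ within $\pm\varepsilon$ has query complexity $\tilde\Theta(n^2/\varepsilon^2)$.*

The upper bounds are short consequences of known samplers. Our contribution is Theorem 1 and the lower bounds.

### 1.1 Query Lower Bounds for Convex Bodies

Rademacher and Vempala [RV08] proved a nearly quadratic lower bound for volume estimation. Vempala [Vem26] proved the same for sampling and linear optimization.

The closest work is the $\Omega(n^3/\log^2n)$ rounding lower bound of [LPST26]. It hides a direction in the centroid of a polytope with Gaussian facets, and shows that $Q$ answers carry $O(Q\log^2n/n^2)$ information about that direction. The third factor of $n$ arises because the algorithm must recover $\Omega(n)$ bits. That argument might be adaptable to Theorem 3. For a one-bit question such as Theorem 2, the information bound alone gives only $\tilde\Omega(n^2)$. Theorem 1 instead simulates the whole transcript, so it transfers testing and estimation bounds alike.

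### 1.2 Probabilistic Techniques

Our construction uses a random polytope of the kind studied by Nazarov [Naz03]. Revealing the first violated facet, so that transcripts correspond to product sets, comes from [RV08] and is also used in [LPST26]. Treating well-known and little-known facets separately resembles arguments in communication lifting [GPW17].

Averaging over a Gaussian perturbation in place of a union bound is the PAC-Bayes method [LS02]. We use a complex perturbation. Our random field is a smoothed form of random binning [RR07] after a random projection [DIIM04]. Spending one Gaussian observation in adaptively chosen installments parallels adaptive composition in Gaussian differential privacy [ST22].

## 2 Preliminaries

**General notation.** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between uses, and $o(1)$ is uniform in $\ell$ and $b$. Tildes hide powers of $\log(n/\varepsilon)$, or of $\log n$ when there is no $\varepsilon$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. The pairing $\langle g,y\rangle=\sum_ig_iy_i$ is bilinear, also for complex $y$. Algorithms may query arbitrary real points and perform unlimited computation. Query bounds hold on every execution.

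### 2.1 Standard Inequalities

**Fact 2.1** (hypercontractivity [Jan97]). *A real polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_{L^q}\le q^{d/2}\|P\|_{L^2}$ for $q\ge2$.*

**Fact 2.2** (Sudakov–Fernique [AT07]). *Suppose a continuous centered Gaussian process on a subset of $B(0,3)\subseteq\mathbb R^d$ satisfies $\|X_u\|_{L^2}\le A$ and $\|X_u-X_v\|_{L^2}\le A\|u-v\|$. Then $\mathbb E\sup_u|X_u|\le CA\sqrt d$.*

**Fact 2.3** (Brascamp–Lieb [BL76]). *If a probability density is $e^{-a\|x\|^2/2}$ times a log-concave function, then a function that is $A$-Lipschitz on its support has variance at most $A^2/a$.*

### 2.2 Sampling from Whitened Bodies

Only the upper bounds use the following fact.

**Fact 2.4.** *Given $K\in\mathcal K_n$ and $k\ge1$, one can generate $k$ points with $(n^{5/2}+kn^2)\log^{O(1)}(nk)$ queries. Their joint law is within total variation $0.01$ of $k$ consecutive states of a reversible Markov chain. This chain has uniform stationary law on $K$, absolute spectral gap at least $1/2$, and initial law at most $C$ times the uniform law.*

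The warm start is due to [KV26]; see also [LPST26, Proposition A.9]. The chain is an $\tilde O(n^2)$-th power of the proximal sampler [KVZ24], whose gap follows from [Kla23]. Section 2.4 of [Cub26] gives the coupling between implemented and ideal chains. Markov's inequality turns expected query counts into fixed limits.

### 2.3 Parameters

In Sections 4 and 5, fix $\ell$ and $1\le Q\le e^\ell$ as in Theorem 1, and set
$$\kappa=\ell^3,\quad \eta=\kappa^{-2},\quad\theta=\ell^{-2},\quad\tau=\ell^{-7},\quad\sigma=\frac{1}{\ell^{14}\sqrt n},\quad N=\left\lceil \frac n{\kappa^2}e^{\kappa^2/2}\right\rceil .$$
Then $N+1\le e^{\kappa^2}$ and $Ne^{-\kappa^2/2}\le2n/\kappa^2$. The *shell* is $\{x:1-\eta\le\|x\|\le1+\eta\}$.

Let $H_x=\{g:\langle g,x\rangle>\kappa\}$, so that $\gamma(H_x)\le\exp(-\kappa^2/(2\|x\|^2))$. For $\|x\|,\|x'\|\le1+\eta$,
$$\gamma(H_x)\le e^{1-\kappa^2/2},\qquad \gamma(H_x\cap H_{x'})\le e^{-\kappa^2/2-10\ell}\quad\text{if }\|x-x'\|\ge\theta/6. \tag{2.1}$$
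The second bound holds because $H_x\cap H_{x'}\subseteq H_{(x+x')/2}$ and the midpoint has squared norm at most $1-\theta^2/200$.

## 3 Overview

The body is the intersection of two independent random convex sets. This section is informal.

### 3.1 A Ball with a Moving Center

A ball centered at $b$ reveals $b$ quickly. We let its apparent center near a point $x$ be $b$ plus a Gaussian vector that varies smoothly with $x$. The variation is slow enough to preserve convexity, while distant points see nearly independent centers. The errors average out over the body. However, all queries within one small boundary patch reveal about as much as one noisy copy of $b$.

### 3.2 Making Each Patch Expensive

We intersect the ball with a random polytope, the *gate*, that does not depend on $b$. A typical point of the shell violates $n/\mathrm{polylog}(n)$ of its facets. The ball's boundary can be seen only at shell points that violate none. We show that each patch in which the algorithm finds such a point costs about $n^2$ queries, because about $n$ facets must each be learned to about $n$ bits.

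Imagine a gambler who knows in advance a point $x$ that will be accepted. By betting against every facet cutting off $x$, the gambler multiplies its wealth by $e^{n/\mathrm{polylog}(n)}$. This gain is too small to pay for a union bound over $x$.

We show that, for facets the algorithm knows little about, the same bets work after a large *complex* Gaussian vector is added to $x$. The perturbed point can be guessed at a cost smaller than the winnings, which is impossible in a fair game. So the algorithm must know many facets near $x$ well.

## 4 The Gate: Quadratic Cost per Location

Let $g_1,\dots,g_N$ be independent with law $\gamma$, and define
$$\Gamma=\{x:\langle g_i,x\rangle\le\kappa\text{ for all }i\}.$$
The goal of this section is the following covering bound.

**Proposition 4.1.** *Suppose an algorithm makes at most $Q$ membership queries to $\Gamma$, all of norm at most $1+\eta$. With probability at least $1-3e^{-\ell}$, its accepted queries in the shell are covered by at most $\kappa^{36}Q/n^2$ balls of radius $\theta$.*

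We fix the algorithm's randomness and pad it to exactly $Q$ queries. In this section put
$$\mu=n/\kappa^5,\qquad s=\mu/200,\qquad J=n/\kappa^{28}.$$
Since $n\ge\ell^{100}$, we have $\mu\ge J\ge\kappa^5$.

### 4.1 Transcripts and Heavy Facets

Answer a query $x$ by testing whether $g_i\in H_x$ for $i=1,2,\dots,N$, stopping at the first positive test. That facet *blocks* $x$.

These tests form a binary tree of depth at most $QN$ with at most $(N+1)^Q$ leaves. We discard nodes of probability zero. A node $v$ is reached exactly when $g_i\in S_i(v)$ for all $i$, where $S_i(v)$ is determined by the tests of facet $i$ so far. Thus
$$\mathbb P(v)=\prod_i\gamma(S_i(v)).$$

Facet $i$ is *heavy* at $v$ if $\gamma(S_i(v))<e^{-J}$. A facet that has blocked nothing has $\gamma(S_i(v))\ge1-Qe^{1-\kappa^2/2}\ge1/2$. Hence every heavy facet has a first blocked query.

Call a leaf *typical* if its probability is at least $(N+1)^{-2Q}$ and every edge on its path has conditional probability at least $e^{-2\ell}/N$. By union bounds over leaves and over steps, the leaf reached is typical with probability at least $1-2e^{-\ell}$. At a typical leaf, the product formula gives
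$$\#\{\text{heavy facets}\}\le2Q\kappa^2/J. \tag{4.1}$$

### 4.2 Complex Perturbations

We use the entire function
$$f(t)=\operatorname{sinc}\big(6\kappa(t-\kappa-\kappa^{-1})\big)^{2\kappa^2},\qquad \operatorname{sinc}u=\frac{\sin u}u.$$
It is nonnegative on $\mathbb R$ and concentrated just above $\kappa$.

Since $\operatorname{sinc}u=\int_0^1\cos(u\xi)\,d\xi$, integration by parts bounds sinc and each of its derivatives by $\min\{1,2/|u|\}$ on $\mathbb R$. Put $\Lambda=12\kappa^3$. The Leibniz rule gives, for all $d\ge0$,
$$|f^{(d)}(t)|\le\Lambda^d\ \ (t\in\mathbb R),\qquad|f^{(d)}(t)|\le3^{-2\kappa^2}\Lambda^d\le N^{-2}\Lambda^d\ \ (t\le\kappa). \tag{4.2}$$

For $y\in\mathbb C^n$ and measurable $S\subseteq\mathbb R^n$, define
$$F_y(S)=\operatorname{Re}\int_Sf(\langle g,y\rangle)\,d\gamma(g),\qquad\gamma^+(S)=\max\{\gamma(S),e^{-2J}\}.$$
We have $f\ge2/3$ within distance $1/(6\kappa^2)$ of $\kappa+\kappa^{-1}$. For $x$ in the shell, the density of $\langle g,x\rangle$ on that interval is at least $ce^{-\kappa^2/2}$. Therefore
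$$F_x(\mathbb R^n)\ge c\kappa^{-2}e^{-\kappa^2/2}\ge2\mu/N. \tag{4.3}$$

Let $z=(z'+\mathrm iz'')/\sqrt s$, where $z',z''$ are independent with law $\gamma$. Although $z$ is typically longer than a shell point, adding it preserves the natural bounds on $F$.

**Lemma 4.2.** *Fix $x\in\mathbb R^n$ and $S\subseteq\mathbb R^n$. Let $B=N^{-2}$ if $S\cap H_x=\emptyset$, and $B=1$ otherwise. With $q=4\kappa^2$,*
$$\mathbb E_zF_{x+z}(S)=F_x(S),\qquad\|F_{x+z}(S)\|_{L^q(z)}\le2B\gamma^+(S).$$
*In particular, $|F_{x+z}(S)|\le6B\gamma^+(S)$ except with probability at most $N^{-4}$.*

*Proof.* Let $\nu=\gamma|_S/\gamma^+(S)$. This measure has mass at most one, and $\nu\le e^{2J}\gamma$. Taylor expansion gives
$$\frac{F_{x+z}(S)}{\gamma^+(S)}=\sum_{d\ge0}\operatorname{Re}T_d(z),\qquad T_d(z)=\frac1{d!}\int f^{(d)}(\langle g,x\rangle)\langle g,z\rangle^d\,d\nu(g).$$
Bound (4.2) justifies exchanging the sum and the integral.

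The law of $z$ is invariant under multiplication by complex numbers of modulus one, so $\mathbb ET_d=0$ for $d\ge1$. Wick's formula gives
$$\mathbb E\big[\langle g,z\rangle^d\,\overline{\langle g',z\rangle}^{\,d}\big]=d!\,\big(2\langle g,g'\rangle/s\big)^d.$$
Hence
$$\mathbb E|T_d|^2\le\frac{B^2}{d!}\Big(\frac{2\Lambda^2}s\Big)^d\iint|\langle g,g'\rangle|^d\,d\nu\,d\nu.$$

Let $d\ge1$ and $p=\max\{d,J\}$. Under $\gamma\otimes\gamma$, the $L^p$ norm of $\langle g,g'\rangle$ is at most $C\sqrt p(\sqrt n+\sqrt p)\le Cd\sqrt{nJ}$. Passing to $\nu\otimes\nu$ multiplies this bound by at most $e^{4J/p}\le e^4$. By Hölder's inequality, the double integral is at most $(Cd\sqrt{nJ})^d$. Since $d^d\le e^dd!$,
$$\mathbb E|T_d|^2\le B^2\big(C\Lambda^2\sqrt{nJ}/s\big)^d\le B^2(C/\kappa^3)^d.$$

Fact 2.1 now gives $\|\operatorname{Re}T_d\|_{L^q}\le B(C/\kappa)^{d/2}\le B2^{-d}$. Also $|T_0|\le B$. The series therefore converges in $L^q$, which proves both displayed claims. The last claim is Markov's inequality, since $3^{-q}\le N^{-4}$. ∎

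### 4.3 Betting Against the Facets

A *bet* is a pair $(j,y)$ with $1\le j\le Q$ and $y\in\mathbb C^n$. For this bet, a query is *far* if it precedes the $j$-th query or lies more than $\theta/3$ from it.

A facet *retires* at the first node where either of the following holds:

- it has just blocked its first query, and that query is far;
- it is heavy.

Retirement depends only on the path so far. Let $S_i^*(v)$ equal $S_i(v)$ until facet $i$ retires. From then on it keeps its value at the retirement node. Define
$$a_i(v)=\frac{F_y(S_i^*(v))}{\gamma(S_i^*(v))},\qquad w(v)=\prod_{i=1}^N\Big(1-\frac{a_i(v)}{12}\Big).$$

The wealth $w$ is a martingale, but it can become negative. We therefore call $v$ *regular* if both of these conditions hold:

- $|a_i(v)|\le6$ for all $i$;
- if $v$ tests an unretired facet $i$, then both parts $S$ into which it splits $S_i(v)$ satisfy $|F_y(S)|\le6\gamma^+(S)$.

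The bet *wins* at a leaf if the whole path is regular and $w(\text{leaf})\ge e^{\mu/30}w(\text{root})$.

**Lemma 4.3.** *A fixed bet wins with probability at most $2e^{-\mu/30}$.*

*Proof.* Put $U(v)=\mathbb P(v)w(v)$, which is positive at regular nodes. Let $v$ be a regular node that tests facet $i$. If $i$ is retired, the values of $U$ at the children are positive and sum to $U(v)$.

Otherwise, the child $v'$ corresponding to the part $S$ satisfies
$$\frac{U(v')}{U(v)}=\frac{\gamma(S)-F_y(S)/12}{\gamma(S_i(v))-F_y(S_i(v))/12}.$$
The two ratios sum to one. The denominator is at least $e^{-J}/2$, because $i$ is not heavy. The numerator is at least $-e^{-2J}/2$. So the positive ratios sum to at most $1+e^{-J}$.

By induction on depth, the sum of $U$ over leaves with regular paths is at most $(1+e^{-J})^{QN}w(\text{root})\le2w(\text{root})$, provided the root is regular. The claim follows. ∎

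Call a leaf *fair* if, for every $j$, the bet $(j,z)$ wins there with probability at most $e^{-\mu/60}$ over $z$. By Lemma 4.3, Fubini's theorem and Markov's inequality, the leaf reached is unfair with probability at most $2Qe^{-\mu/60}\le e^{-\ell}$.

### 4.4 Charging Locations to Heavy Facets

We can now show that every accepted shell point requires its own heavy facets.

**Lemma 4.4.** *At a typical and fair leaf, let $x$ be an accepted query in the shell. Then at least $\mu/24$ heavy facets have their first blocked query within $\theta/2$ of $x$.*

*Proof.* Suppose not. Let $j$ index the first query within $\theta/6$ of $x$. Every far query is then more than $\theta/6$ from $x$. Every other query is within $\theta/2$ of $x$. We keep the leaf fixed and study the bet $(j,x+z)$.

Apply Lemma 4.2 to the following sets:

- the whole space $\mathbb R^n$;
- both parts of every split along the path;
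- the sets $S_i^*\cap H_x$ and $S_i^*\setminus H_x$ at the leaf, for every $i$.

There are at most $5QN$ sets, and none depends on $z$. All the resulting bounds hold except with probability $5QN^{-3}\le N^{-2}$. Assume that they hold.

Each $S_i^*(v)$ on the path is either $\mathbb R^n$ or is obtained from a non-heavy set by one edge. By typicality, its measure is at least $e^{-J}e^{-2\ell}/N\ge e^{-2J}$. Hence the path is regular. At the leaf there are three kinds of facet.

*Unretired facets.* Since $x$ was accepted, $S_i^*$ misses $H_x$. So $|a_i|\le6N^{-2}$.

*Facets retired by a far query $x'$.* Here $S_i^*\subseteq H_{x'}$. This was the facet's first block, so $\gamma(S_i^*)\ge e^{-2\ell}/(2N)$. By (2.1),
$$\gamma^+(S_i^*\cap H_x)\le e^{-\kappa^2/2-10\ell}\le e^{-7\ell}\gamma(S_i^*).$$
Thus $|a_i|\le6N^{-2}+6e^{-7\ell}$. There are at most $Q$ such facets.

*Other retired facets.* These are heavy, and their first blocked query is not far. By assumption there are fewer than $\mu/24$ of them. Each has $|a_i|\le6$.

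Altogether $\sum_i|a_i|\le\mu/4+1$. Since $1-a/12\ge e^{-|a|/6}$ for $|a|\le6$,
$$w(\text{leaf})\ge e^{-\mu/24-1}.$$

At the root, every $a_i$ equals $a=F_{x+z}(\mathbb R^n)$. Lemma 4.2 and (4.3) give $\mathbb Ea\ge2\mu/N$ and $\mathbb Ea^2\le4$. By Cauchy–Schwarz,
$$\mathbb P_z(a\ge\mu/N)\ge(\mu/2N)^2\ge2N^{-2}.$$
When this event and the preceding bounds both hold, $w(\text{root})\le e^{-\mu/12}$ and the bet wins. So $(j,x+z)$ wins with probability at least $N^{-2}$.

The likelihood ratio of the law of $x+z$ to that of $z$ has second moment $e^{s\|x\|^2}\le e^{\mu/100}$. By Cauchy–Schwarz again, $(j,z)$ wins with probability at least
$$N^{-4}e^{-\mu/100}>e^{-\mu/60}.$$
This contradicts fairness. ∎

*Proof of Proposition 4.1.* The leaf is typical and fair with probability at least $1-3e^{-\ell}$. Take a maximal set of accepted shell queries with pairwise distances greater than $\theta$. The balls of radius $\theta$ around them cover all accepted shell queries. Lemma 4.4 assigns them disjoint sets of at least $\mu/24$ heavy facets. By (4.1), their number is at most
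$$\frac{48Q\kappa^2}{\mu J}\le\frac{\kappa^{36}Q}{n^2}.\qquad∎$$

## 5 The Body: A Ball with a Moving Center

We build the random field, compute the moments of the body, and then give the simulator.

### 5.1 The Random Field

Rescale a fixed smooth probability density so that it is supported in $[-1/\ell,1/\ell]$, and let $\chi$ be its convolution with $1_{[0,1]}$. Then $0\le\chi\le1$, $\int\chi=1$, and the integer translates of $\chi$ sum to one. Moreover, $\chi$ equals one on $[1/\ell,1-1/\ell]$ and vanishes outside $[-1/\ell,1+1/\ell]$.

Let $\omega=(p_i,u_i)_{i\le\ell}$ consist of independent vectors $p_i\sim\gamma$ and numbers $u_i$ uniform on $[0,1]$. Let $\mathcal H$ be the $L^2$ space of functions of $(\omega,m)$, with counting measure on $m\in\mathbb Z^\ell$. Define $\Phi:\mathbb R^n\to\mathcal H$ by
$$\Phi(x)(\omega,m)=\prod_{i=1}^\ell\chi\big(3\langle p_i,x\rangle+u_i-m_i\big).$$

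The third part of the following lemma is what limits the information in a patch.

**Lemma 5.1.**

1. *$\|\Phi(x)\|^2$ is a constant in $[1/16,1]$. If $\|x-x'\|\ge1/2$, then $0\le\langle\Phi(x),\Phi(x')\rangle\le e^{-\ell}$.*
2. *$\Phi$ is smooth, and its derivatives of order at most three have operator norm at most $C\ell^6$.*
3. *Let $X$ be a set of at most $e^\ell$ points covered by $T\ge1$ balls of radius $\theta$. There is $h\in\mathcal H$ with $\|h\|^2\le60T$ and $\langle h,\Phi(x)\rangle=1$ for all $x\in X$.*

*Proof.* Summing over $m$ and averaging over the $u_i$ gives
$$\langle\Phi(x),\Phi(x')\rangle=\Big(\mathbb E_{p\sim\gamma}\int\chi(y)\chi\big(y+3\langle p,x'-x\rangle\big)\,dy\Big)^\ell.$$
For $x=x'$, the base lies in $[1-2/\ell,1]$. In general the base is at most the maximum density of $3\langle p,x'-x\rangle$. That maximum is below $1/e$ when $\|x-x'\|\ge1/2$. This proves part 1.

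The map $\Phi$ is the $\ell$-th tensor power of a smooth map of norm at most one, whose $d$-th derivative has norm at most $C\ell^d$ for $d\le3$. The product rule proves part 2.

For part 3, let $h(\omega,m)$ be one if $\Phi(x)(\omega,m)\ne0$ for some $x\in X$, and zero otherwise. The partition of unity gives $\langle h,\Phi(x)\rangle=1$ on $X$. Also, $\|h\|^2$ is the expected number of indices $m$ used.

Assign each $x\in X$ to a covering ball, with center $o$. Call $x$ *tame* if $3|\langle p_i,x-o\rangle|\le1/\ell$ for all $i$. The tame points of this ball use only indices satisfying
$$3\langle p_i,o\rangle+u_i-m_i\in[-2/\ell,1+2/\ell]\quad\text{for all }i.$$
The expected number of these is $(1+4/\ell)^\ell\le e^4$.

A point fails to be tame with probability at most $2\ell e^{-\ell^2/18}$. Given the $p_i$, it uses at most $e^2$ indices in expectation. Hence $\|h\|^2\le e^4T+2\ell e^{2+\ell-\ell^2/18}\le60T$. ∎

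Let $\xi_1,\dots,\xi_{n+1}$ be independent isonormal Gaussian processes on $\mathcal H$, and write $\xi=(\xi_1,\dots,\xi_{n+1})$. For $\|x\|\le2$, set
$$\iota(x)=\big(x,\sqrt{9-\|x\|^2}\big),\qquad W(x)=\sigma\big\langle\iota(x),\xi(\Phi(x))\big\rangle.$$
The covariance of $W$ is smooth, so we may take a smooth version [AT07]. The extra coordinate makes the variance of $W(x)$ constant. By Lemma 5.1, values at distance at least $1/2$ have correlation at most $16e^{-\ell}$ in absolute value.

**Lemma 5.2.** *With probability $1-o(1)$, both $|W|$ and $\|\nabla^2W\|_{\mathrm{op}}$ are at most $\tau$ throughout $B(0,2)$.*

*Proof.* Consider the processes $W(x)$ and $v^\top\nabla^2W(x)v$, for $\|x\|\le2$ and $\|v\|\le1$. By part 2 of Lemma 5.1, both satisfy Fact 2.2 with $A=C\sigma\ell^6$. Their expected absolute suprema are therefore at most $C\ell^{-8}=o(\tau)$. Apply Markov's inequality. ∎

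### 5.2 Centroid and Covariance

Take $W$ independent of $\Gamma$. Put $\bar b=b/\sqrt n$ and $\beta=\|\bar b\|\le\tau$. Define
$$D=B\big(\bar b,\sqrt{1+\beta^2+\tau}\big),\qquad L=\big\{x\in D\cap\Gamma:\ \|x\|^2-2\langle\bar b,x\rangle+W(x)\le1\big\}.$$
Note that $D\subseteq B(0,1+\eta)$.

Let $\mathcal G$ be the event that the bounds of Lemma 5.2 hold and all $\|g_i\|\le2\sqrt n$. It has probability $1-o(1)$, since $Ne^{-n/2}=o(1)$. On $\mathcal G$, the function $\|x\|^2-2\langle\bar b,x\rangle+W(x)$ is convex on $B(0,2)$. Its sublevel set at one contains $B(0,1-\eta)$ and lies in $D$. Hence $L$ is convex and contains $B(0,n^{-1/2})$.

Define $K_b=\sqrt n\,L$ on $\mathcal G$, and $K_b=B(0,1)$ otherwise.

We first study the averaged indicator $\varphi(x)=\mathbb P(x\in L)$. Write $Z=\int\varphi$.

**Lemma 5.3.** *We have $Z\ge e^{-n/\ell}\operatorname{Vol}(D)$. The density $\varphi/Z$ has covariance $(I+E)/n$ with $\|E\|_{\mathrm{op}}=o(1)$. Its mean is $\lambda\bar b$, where $\lambda\in[0.99,1]$ depends only on $n,\ell,\beta$.*

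*Proof.* Choose a unit vector $u$ with $\bar b=\beta u$. Put $r=\|x-\bar b\|^2$ and $t=\langle x-\bar b,u\rangle$. By independence,
$$\varphi(x)=\psi(r)e^{-V(r+2\beta t+\beta^2)}.$$
Here $\psi(r)=\mathbb P(W(0)\le1+\beta^2-r)$ for $r\le1+\beta^2+\tau$, and $\psi(r)=0$ beyond that. Thus $\psi$ is log-concave, and $\psi\ge1/2$ on $[0,1]$. The gate contributes
$$V(w)=-N\log(1-p(w)),\qquad p(w)=\mathbb P\big(N(0,w)>\kappa\big).$$

Direct differentiation gives
$$p'(w)=\frac{\kappa e^{-\kappa^2/(2w)}}{\sqrt{8\pi}\,w^{3/2}},\qquad p''(w)=p'(w)\frac{\kappa^2-3w}{2w^2}.$$
For $0\le a\le4$, the function $w^{-a}e^{-\kappa^2/(2w)}$ increases on $(0,(1+\eta)^2]$. On that interval we therefore have
$$0\le V\le Cn/\kappa^2,\qquad0\le V'\le Cn/\kappa,\qquad0\le V''\le Cn\kappa. \tag{5.1}$$

Integrating $\varphi$ over $B(\bar b,1)$ gives $Z\ge\frac12e^{-Cn/\kappa^2-n\tau}\operatorname{Vol}(D)$, which proves the first claim. It follows that $\{r\le1-4/\ell\}$ has mass at most $e^{-n/\ell}$ under $\varphi/Z$. So $\mathbb Er=1+o(1)$.

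Let $\Delta=r-t^2$. The joint density of $(r,t)$ on $\{\Delta>0\}$ is proportional to $\Delta^{(n-3)/2}\psi(r)e^{-V}$. The last two factors are log-concave. The Hessian form of $-\frac{n-3}2\log\Delta$ in the direction $(a_1,a_2)$ is
$$\frac{n-3}2\left(\frac{(a_1-2ta_2)^2}{\Delta^2}+\frac{2a_2^2}\Delta\right)\ge cn(a_1^2+a_2^2),$$
because $\Delta,|t|\le2$. By (5.1), the function $\Delta V'$ is $Cn\kappa$-Lipschitz in $(r,t)$. Fact 2.3 gives
$$\operatorname{Var}t\le C/n,\qquad\operatorname{Var}(\Delta V')\le Cn\kappa^2. \tag{5.2}$$

For smooth $P$, the $t$-derivative of $P(t)\Delta^{(n-1)/2}e^{-V}$ integrates to zero at each fixed $r$. Thus
$$\mathbb E[P'(t)\Delta]=\mathbb E\big[P(t)\big((n-1)t+2\beta\Delta V'\big)\big].$$
Taking $P=1$ gives $-C\beta/\kappa\le\mathbb Et\le0$. By rotational symmetry about $u$, this proves the claim about the mean. Together with (5.2), it also gives $\mathbb E\Delta=1+o(1)$.

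Taking $P=t-\mathbb Et$ and using (5.2) gives
$$(n-1)\operatorname{Var}t=\mathbb E\Delta+O(\beta\kappa)=1+o(1).$$
By symmetry, the covariance on $u^\perp$ is $\mathbb E\Delta/(n-1)$ times the identity, and the cross terms vanish. ∎

A second-moment computation transfers these values to the random body.

**Lemma 5.4.** *If $|P|\le1$ on $D$, then $\int_LP$ has mean $\int P\varphi$ and variance at most $e^{-0.9\ell}Z^2$.*

*Proof.* The mean follows from Fubini's theorem. For the variance, let $x,x'\in D$ be at distance at least $1/2$.

Write $p=\gamma(H_x)$, $p'=\gamma(H_{x'})$ and $p''=\gamma(H_x\cap H_{x'})$. By (2.1),
$$\frac{\mathbb P(x,x'\in\Gamma)}{\mathbb P(x\in\Gamma)\mathbb P(x'\in\Gamma)}=\Big(1+\frac{p''-pp'}{(1-p)(1-p')}\Big)^N=1+O(e^{-\ell}).$$

Next, standardize $W(x)$ and $W(x')$. On $[-2\sqrt n,2\sqrt n]^2$, their joint density is $1+O(ne^{-\ell})$ times the product density. Both laws put mass at most $4e^{-2n}$ outside this square. Combining the two estimates,
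$$|\mathbb P(x,x'\in L)-\varphi(x)\varphi(x')|\le Cne^{-\ell}\varphi(x)\varphi(x')+8e^{-2n}.$$

Pairs at distance less than $1/2$ have total volume at most $2^{-n}\operatorname{Vol}(D)^2$. The variance is therefore at most
$$Cne^{-\ell}Z^2+(2^{-n}+8e^{-2n})\operatorname{Vol}(D)^2.$$
Lemma 5.3 and the range of $\ell$ finish the proof. ∎

*Proof of Theorem 1, part 1.* Apply Lemma 5.4 to the functions $1$, $x_i/2$ and $x_ix_j/4$. By Chebyshev's inequality, all their integrals over $L$ are within $e^{-0.4\ell}Z$ of their means, except with probability $O(n^2e^{-0.1\ell})=o(1)$.

The mean and covariance of $L$ then agree entrywise with those of $\varphi/Z$ up to $Ce^{-0.4\ell}$. After scaling by $\sqrt n$, the errors in Euclidean and operator norm are at most $Cn^2e^{-0.4\ell}\le e^{-\ell/3}$. Intersect with $\mathcal G$ and apply Lemma 5.3. ∎

### 5.3 Simulator and Sample Complexity

The parameter $b$ enters the defining inequality of $L$ only through the vectors
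$$Y(x)=\sigma\xi(\Phi(x))-2(\bar b,0),$$
since $\langle\iota(x),Y(x)\rangle=W(x)-2\langle\bar b,x\rangle$. Consider the following *ideal procedure* for answering a query $\sqrt n\,x$.

- If $\|x\|>1+\eta$, answer no.
- Otherwise query $\Gamma$. Answer no if $x\notin\Gamma$. Answer yes if $x\in\Gamma$ and $\|x\|<1-\eta$.
- Otherwise read $Y(x)$. Answer yes exactly when $\|x\|^2+\langle\iota(x),Y(x)\rangle\le1$.

On $\mathcal G$, this is the membership oracle of $K_b$. The simulator reproduces the reads of $Y$.

> **SIMULATE**
>
> **Input:** a query algorithm and $k$ samples from $N(b,I)$.
>
> 1. Draw $\Gamma$. Let $G$ be the sum of the samples, and set $R=k$.
> 2. Run the algorithm with the ideal procedure. Generate the $j$-th requested value $Y(x_j)$ as follows.
>    - (a) If $\Phi(x_j)=\sum_{i<j}c_i\Phi(x_i)$, set $Y(x_j)=\sum_{i<j}c_iY(x_i)$ and skip (b)–(d).
>    - (b) Choose a unit vector $e=\sum_{i\le j}c_i\Phi(x_i)$ orthogonal to all earlier $\Phi(x_i)$. Set $v=-2\ell^{14}\sum_ic_i$. Abort if $v^2\ge R$.
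>    - (c) Draw $\zeta\sim\gamma$ and set $X=(v/R)G+\sqrt{1-v^2/R}\,\zeta$. Replace $G$ by $G-vX$ and $R$ by $R-v^2$.
>    - (d) Draw $\zeta'\sim N(0,1)$. Solve $\sum_{i\le j}c_iY(x_i)=\sigma(X,\zeta')$ for $Y(x_j)$.
> 3. Return the algorithm's output.

*Figure 1: Simulating membership queries from Gaussian samples.*

*Proof of Theorem 1, part 2.* First consider the ideal procedure with the true field. By part 3 of Lemma 5.1, some $h$ has inner product one with every $\Phi(x_i)$ encountered. In case (a) this forces $\sum_ic_i=1$, so the stated relation holds for the true $Y$.

In case (b), we have $c_j\ne0$ and
$$\sigma^{-1}\sum_{i\le j}c_iY(x_i)=\xi(e)+v(b,0).$$
The vector $e$ is determined by the history, including $\Gamma$ and the algorithm's randomness. It is orthogonal to every direction in which $\xi$ has been observed. Given the history, the right side therefore has law $N(v(b,0),I_{n+1})$.

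Now consider the simulator. We claim that, given the history, $G$ has law $N(Rb,RI)$. This holds initially. If it holds before step (c), then $X\sim N(vb,I)$ and $\operatorname{Cov}(G,X)=vI$. Hence $G-vX$ is independent of $X$ and has law $N((R-v^2)b,(R-v^2)I)$. This proves the claim. The simulated and ideal histories thus have the same law until the sum of the $v^2$ reaches $k$.

It remains to bound that sum in the ideal run. Condition on $\xi$, which is independent of $\Gamma$. By Proposition 4.1, with probability $1-o(1)$ the points $x_j$ are covered by $T\le\ell^{108}Q/n^2$ balls of radius $\theta$. If there are no such points, the sum is zero. Otherwise take $h$ from Lemma 5.1.

Each $v$ equals $-2\ell^{14}\langle h,e\rangle$, and the vectors $e$ are orthonormal. Bessel's inequality gives
$$\sum v^2\le4\ell^{28}\|h\|^2\le240\,\ell^{136}Q/n^2<k.$$
So the simulator aborts with probability $o(1)$. Adding $\mathbb P(\mathcal G^c)=o(1)$ gives total variation at most $0.01$. ∎

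## 6 Checking and Relaxing a Rounding

### 6.1 Lower Bounds

Apply Theorem 1 with $\ell=\lceil100\log(n/\varepsilon)\rceil$, taking $\varepsilon=1$ for Theorem 3. We may assume $Q\le e^\ell$, since otherwise the claimed bounds hold. The centroid error is at most $(\varepsilon/n)^{33}$. An algorithm that succeeds with probability $2/3$ on $\mathcal K_n$ yields a Gaussian procedure that succeeds with probability at least $0.64$.

If $k\ge2$, then $Q\ge kn^2/(2\ell^{140})$. So it suffices to bound $k$ from below.

*Lower bound in Theorem 2.* We use Ingster's second-moment argument [IS03]. Compare $b=0$ with $b$ uniform on $\{\pm2\varepsilon/\sqrt n\}^n$. On the event in part 1 of Theorem 1, these give the two cases of the testing problem. The two laws of the $k$ samples must therefore be at total variation distance at least $0.28$.

For independent copies $b,b'$, the chi-squared divergence between these laws is
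$$\mathbb Ee^{k\langle b,b'\rangle}-1=\cosh(4k\varepsilon^2/n)^n-1\le e^{8k^2\varepsilon^4/n}-1.$$
If $k\le\sqrt n/(10\varepsilon^2)$, the total variation distance is below $0.15$. Hence $k>\sqrt n/(10\varepsilon^2)$. ∎

*Lower bound in Theorem 3.* Choose $e^{cn}$ unit vectors whose pairwise inner products have absolute value at most $1/2$. Let $u$ be uniform among them, and set $b=11\sqrt\alpha\,u$. The bound on $\alpha$ makes $b$ admissible. On the event in part 1 of Theorem 1, the centroid $m$ has $\|m\|^2\ge100\alpha$ and direction within $o(1)$ of $u$.

Let $v$ be a top unit eigenvector of a valid output $\widehat M$. Its eigenvalue is at least $\|m\|^2$. Let $w$ be the component of $v$ orthogonal to $m$. Then
$$\|m\|^2\|w\|^4=\|m\|^2\langle v,w\rangle^2\le w^\top\widehat Mw\le1.01\alpha\|w\|^2.$$
So $\|w\|^2\le0.0101$, and the line through $v$ identifies $u$.

The $k$ samples have mutual information at most $k\|b\|^2/2\le61k\alpha$ with $u$. Fano's inequality gives $k\ge cn/\alpha$. ∎

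*Lower bound in Corollary 1.1.* Comparing the estimate with $1.5\varepsilon$ distinguishes $b=0$ from $b=3\varepsilon e_1$. The corresponding sample laws are at total variation distance at most $1.5\varepsilon\sqrt k$. Hence $k\ge c/\varepsilon^2$. ∎

### 6.2 Matching Upper Bounds

Let $K\in\mathcal K_n$ and $m=m_K$. Let $\widehat m$ be the average of the $k$ points from Fact 2.4. For the stationary ideal chain, $\widehat m$ is unbiased, and the spectral gap gives
$$\Sigma:=\operatorname{Cov}(\widehat m)\preceq3C_K/k\preceq4I/k.$$
For each chain used, the warm start multiplies failure probabilities by at most $C$, and the implementation adds at most $0.01$. It therefore suffices to make the stationary failure probability a small constant.

*Upper bound in Theorem 2.* Run two independent chains. Report that the centroid is far from zero if $\langle\widehat m_1,\widehat m_2\rangle\ge\varepsilon^2/2$. This statistic has mean $\|m\|^2$ and variance
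$$2m^\top\Sigma m+\operatorname{Tr}\Sigma^2\le8\|m\|^2/k+16n/k^2.$$
An error requires a deviation of at least $\max\{\varepsilon^2,\|m\|^2\}/4$. By Chebyshev's inequality, $k=\lceil C\sqrt n/\varepsilon^2\rceil$ suffices. ∎

*Upper bound in Theorem 3.* With $k=\lceil Cn/\alpha\rceil$, Markov's inequality gives $\|\widehat m-m\|^2\le\alpha/10$ except with small constant probability. Return
$$\widehat M=2\widehat m\widehat m^\top+(0.2\alpha+1.01)I.$$
Applying $(x+y)(x+y)^\top\preceq2xx^\top+2yy^\top$ twice shows that, for $\alpha\ge4$,
$$M_K\preceq\widehat M\preceq4mm^\top+(0.6\alpha+1.01)I\preceq\alpha M_K.$$
The cost is $\tilde O(n^{5/2}+n^3/\alpha)$, which is $\tilde O(n^3/\alpha)$ for $\alpha\le\sqrt n$. ∎

*Upper bound in Corollary 1.1.* Take $k=\lceil C/\varepsilon^2\rceil$ and return the first coordinate of $\widehat m$. For $\varepsilon\le n^{-1/4}$, the term $kn^2$ dominates the cost of the warm start. ∎

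### 6.3 Remarks on the Scope

The lower bounds apply to every algorithm for general convex bodies, since they already hold on $\mathcal K_n$. The matching upper bounds need the promise $K\in\mathcal K_n$, and we do not claim them without it. We have not tried to optimize the powers of $\ell$.

Theorem 1 hides information in the centroid only. It does not decide whether the cubic bound of [Cub26, Theorem 2] for the covariance of a symmetric body is optimal.
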